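# Design of Triggered Packet Streams: Order-Optimal Mean Latency without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A device that sends a message in stages, without waiting for feedback, relieves congestion by spacing out its packets, but it also postpones its own completion. For the $\mathrm{M^T/G/1}$ queue, Rahnamania, Mandjes and Ashtiani showed that zero triggering delay is the worst case for the system times of individual packets. We ask whether a triggering delay still helps once it is counted in the latency of the message, and how much the best delays can save.

Messages of size $X$ arrive as a Poisson process at a first-come-first-served queue with load $\rho<1$. With two stages, a delay independent of the service times never reduces the mean latency. If $\mathbb E X^2<\infty$, a dependent delay can reduce it exactly when the secondary packet exceeds $\mathbb EX$ with positive probability. Our main result lets each message be split, without overhead, into at most $n\le\infty$ packets with size-dependent delays. For every size distribution, load and $n$, we determine the least mean latency up to absolute constant factors, and we give a rule attaining this order. With unlimited stages, a finite mean latency is achievable if and only if $\mathbb E[X\log X/\log\log X;\,X>e^e]<\infty$. For tails of order $x^{-\alpha}$ with $1<\alpha<2$, this optimum has order $(1-\rho)^{-2/\alpha}$ in heavy traffic.

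**Keywords:** Triggered-arrival queues; pacing; end-to-end latency; heavy tails; moment conditions

## 1. Introduction

Many devices transmit a message as a sequence of packets timed by a local schedule. A sensor may follow an alarm with a report, and a sender with no return channel may spread a large file over time. The $\mathrm{M^T/G/1}$ queue models the two-stage case: each primary packet of a Poisson stream is followed by a secondary packet after a *triggering delay*. Rahnamania, Mandjes and Ashtiani analysed it for exponential delays in [2]. For general delays independent of the service times, they proved in [1] that the stationary workload and the packet system times are stochastically largest when the two packets arrive together.

Those system times exclude the triggering delay. A user who needs the whole message cares about its *latency*, the time from its creation to the departure of its last packet. This raises a question that, to our knowledge, has not been studied: **can triggering delays pay for themselves, and what is the least mean latency achievable without feedback?**

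Two classical benchmarks frame the question. Let messages of size $X$ arrive at rate $\lambda$, with load $\rho=\lambda\mathbb EX<1$. If each message is sent at once, its mean wait is $\lambda\mathbb EX^2/(2(1-\rho))$. If each device releases a small packet whenever its previous packet departs, the queue performs round robin. The small-packet limit is processor sharing, whose mean latency is $\mathbb EX/(1-\rho)$ for every size distribution [3]. That scheme, however, requires feedback.

The closest results on open-loop transmission concern fluid queues with $\mathrm{M/G/\infty}$ input. Likhanov and Mazumdar [4] and Borst and Zwart [5] studied heavy-tailed sessions with prescribed rates. A large backlog then typically comes from several long sessions at once, and the workload tail becomes lighter as more of them are needed. A similar mechanism governs delay moments in multiserver queues [6]. We rely on this idea, but here the rates are decision variables, the size distribution is arbitrary, and the estimates must be uniform in the load.

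Nakahira, Ferragut and Wierman [7] do optimize rates that depend only on each job's own data. Their objective is the variability of the total rate in a system of unlimited capacity, so no queue forms.

We optimize over all ways of splitting a message and timing its packets on the basis of its own size. Let $\tau_n$ be the infimum of the mean latency with at most $n$ packets per message, and let $\bar\rho(x)=\lambda\mathbb E[X;X>x]$. We prove that

$$
\tau_n\ \asymp\ \mathbb EX+\frac1{1-\rho}\int_0^\infty\frac{\bar\rho(x)\,\mathrm dx}{1+\lambda x\log\!\big(1+\frac{1-\rho}{\bar\rho(x)}\big)}+\frac{\lambda\mathbb EX^2}{n(1-\rho)} . \tag{1}
$$

The implied constants are absolute, and the last term is omitted when $n=\infty$. Since $\int_0^\infty\bar\rho(x)\,\mathrm dx=\lambda\mathbb EX^2$, the middle term is a Pollaczek–Khinchine integral in which large sizes are damped. Table 1 places this result among the earlier ones.

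**Table 1.** Comparison with earlier work.

| Reference | Stages | Timing | Main result |
|---|---|---|---|
| [2] | Two | Prescribed, exponential | Matrix-analytic method |
| [1] | Two | Prescribed, general | Stochastic bounds on packet system times |
| [4, 5] | Fluid | Prescribed rates | Large-buffer asymptotics |
| [7] | Fluid | Optimized | Least variance of the total rate |
| This work | Any number | Optimized | Least mean latency, up to absolute constants |

Our contributions are the following.

- *Two stages.* Independent delays never lower the mean latency. For finite-variance sizes, dependent delays can lower it if and only if the secondary packet can exceed the mean message size (Theorem 2).
- *Limits on the gain.* With $n$ stages, the mean latency in excess of $\mathbb EX$ falls by at most a factor $n$, which is sharp. For a fixed finite-variance distribution, no rule gains to first order in heavy traffic (Theorem 3).
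- *Optimal order.* Formula (1) holds for every size distribution and every stable load, and a rule with equal, equally spaced packets attains it (Theorem 7).
- *An exact moment condition.* With unlimited stages, a finite mean latency is achievable precisely under an $X\log X/\log\log X$ condition (Corollary 8).

Section 2 defines the model. Section 3 compares triggering rules with the batch queue, and Section 4 establishes (1). Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

## 2. System Model

### 2.1. Messages and Triggering Rules

Messages are created at the points of a Poisson process of rate $\lambda$ on $\mathbb R$. Their sizes are i.i.d. copies of $X>0$. Throughout,
$$\rho=\lambda\mathbb EX<1,\qquad \varepsilon=1-\rho .$$

**Definition.** A *triggering rule* is a conditional distribution, given $X$, of a number of stages $N\ge1$, packet sizes $X_1,\dots,X_N>0$ with sum $X$, and triggering delays $Y_1,\dots,Y_{N-1}\in[0,\infty)$. We require $\mathbb EN<\infty$. The rule is *$n$-stage* if $N\le n$ almost surely.

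These variables form the *mark* of a message. Marks are i.i.d. and independent of the creation epochs. Packet $i$ is released $D_i=Y_1+\dots+Y_{i-1}$ time units after its message is created, and we put $D=D_N$. Packets join an infinite-buffer, unit-speed, first-come-first-served queue, with ties resolved in stage order.

The model of [1] is the case $N=2$ with $Y=Y_1$ independent of $(X_{\mathrm P},X_{\mathrm S})=(X_1,X_2)$.

Let $T$ be the latency of a typical message in steady state. For $n\in\{1,2,\dots,\infty\}$, let $\tau_n$ be the infimum of $\mathbb ET$ over $n$-stage rules. Taking $D=0$ gives the batch queue, which is the upper-bound queue of [1]. Its mean latency is
$$\mathbb ET_{\mathrm U}=\mathbb EX+\frac{\lambda\mathbb EX^2}{2\varepsilon}.$$

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. Infinite values are allowed. The term $\mathbb EX^2/n$ means $0$ when $n=\infty$.

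### 2.2. Workload and Window Input

Let $A(s,t]$ be the work released during $(s,t]$, and put $S(t)=A(-t,0]-\rho t$. The input is stationary and ergodic, so Loynes' formula [8] gives the stationary workload
$$V=\sup_{t\ge0}\,\big(S(t)-\varepsilon t\big). \tag{2}$$

A message created at time $s$ contributes $w(s)=\sum_iX_i\mathbf 1\{-t<s+D_i\le0\}$ to $A(-t,0]$. Clearly $w\le X$ and $\int w(s)\,\mathrm ds=Xt$. The standard formulas for Poisson integrals [9] give
$$
\operatorname{Var}S(t)=\lambda\mathbb E\!\int w^2\,\mathrm ds,\qquad
\log\mathbb Ee^{\theta S(t)}=\lambda\mathbb E\!\int\big(e^{\theta w}-1-\theta w\big)\,\mathrm ds . \tag{3}
$$
The same formulas apply to the centred input of any class of messages.

## 3. Comparison with the Batch Queue

This section adapts the coupling and level-crossing arguments of [1] to size-dependent delays and any number of stages.

### 3.1. Coupling for a Tagged Message

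By the Slivnyak–Mecke theorem [9], a typical message can be modelled as an extra message added at time $0$ to an independent stationary *reference queue*. Let $V(t)$ be the workload of that queue and $I(s,t)$ its idle time in $(s,t]$. Then $\mathbb EI(s,t)=\varepsilon(t-s)$.

The excess workload caused by the tagged message drains only while the reference queue is idle. Hence packet $i$ finds workload $W_i=V(D_i)+\Delta_i$, where
$$\Delta_1=0,\qquad \Delta_{i+1}=\big(\Delta_i+X_i-I(D_i,D_{i+1})\big)^+ . \tag{4}$$
With $C_i=X_1+\dots+X_{i-1}$, it follows that
$$\big(C_i-I(0,D_i)\big)^+\le\Delta_i\le C_i. \tag{5}$$
Given the mark, each $V(D_i)$ has the law of $V$. Since $T=D+V(D)+\Delta_N+X_N$, we obtain
$$\mathbb EV+\max\{\mathbb EX,\mathbb ED\}\ \le\ \mathbb ET\ \le\ \mathbb EV+\mathbb EX+\mathbb ED . \tag{6}$$

**Lemma 1.** *For every rule, $\mathbb EV\le\lambda\mathbb EX^2/(2\varepsilon)$. If $\mathbb EV<\infty$, then*
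$$\varepsilon\,\mathbb EV=\lambda\,\mathbb E\sum_{i=1}^N\Big(X_i\Delta_i+\tfrac12X_i^2\Big). \tag{7}$$
*Moreover, every $n$-stage rule satisfies*
$$\mathbb EV\ge\frac{\lambda\mathbb EX^2}{2n\varepsilon},\qquad \mathbb ET\ge\frac{\mathbb EX}{8\varepsilon}. \tag{8}$$

*Proof.* The level-crossing identity, valid for any stable stationary ergodic input [8], reads
$$\mathbb P(V>x)=\lambda\,\mathbb E\sum_i\int_0^{X_i}\mathbf 1\{W_i+u>x\}\,\mathrm du .$$
Integrating over $x\in(0,b)$ and using $\Delta_i\le C_i$ gives
$$\mathbb E\min(V,b)\le\rho\,\mathbb E\min(V,b)+\lambda\mathbb EX^2/2 .$$
Letting $b\to\infty$ after rearranging proves the first claim. Integrating instead over $(0,\infty)$ gives (7), a form of Brumelle's formula.

In proving each bound in (8), we may assume that its left side is finite. The first follows from (7) and $\sum_iX_i^2\ge X^2/N$. For the second, (5) and Jensen's inequality show that the conditional mean of $\Delta_i$ given the mark is at least $(C_i-\varepsilon D)^+$. Thus
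$$\varepsilon\,\mathbb EV\ge\lambda\,\mathbb E\int_0^X(u-\varepsilon D)^+\,\mathrm du\ge\frac\lambda2\big((\mathbb EX-\varepsilon\mathbb ED)^+\big)^2 .$$
So either $\mathbb ED\ge\mathbb EX/(2\varepsilon)$ or $\mathbb EV\ge\rho\,\mathbb EX/(8\varepsilon)$. In both cases (6) gives the claim. ∎

### 3.2. Two Stages

Let $N=2$, $\mathbb EX^2<\infty$ and $\mathbb EY<\infty$. By (4), the conditional mean of $\Delta_2$ given the mark is at least $X_{\mathrm P}-\varepsilon Y$, with equality if $Y\le X_{\mathrm P}$. Substituting this into the expression for $T$ and into (7) yields
$$\mathbb ET\ge\mathbb EV+\mathbb EX+\rho\,\mathbb EY,\qquad \mathbb EV\ge\frac{\lambda\mathbb EX^2}{2\varepsilon}-\lambda\mathbb E[X_{\mathrm S}Y].$$
Together these give the following result.

**Theorem 2.** *Let $N=2$, $\mathbb EX^2<\infty$ and $\mathbb EY<\infty$. For any joint law of $(X_{\mathrm P},X_{\mathrm S},Y)$,*
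$$\mathbb ET\ \ge\ \mathbb ET_{\mathrm U}+\lambda\,\mathbb E\big[Y(\mathbb EX-X_{\mathrm S})\big],$$
*with equality if $Y\le X_{\mathrm P}$ almost surely. Consequently:*

1. *If $Y$ is independent of $(X_{\mathrm P},X_{\mathrm S})$, then $\mathbb ET\ge\mathbb ET_{\mathrm U}+\lambda\,\mathbb EX_{\mathrm P}\,\mathbb EY$.*
2. *For a given law of $(X_{\mathrm P},X_{\mathrm S})$, some dependent delay achieves $\mathbb ET<\mathbb ET_{\mathrm U}$ if and only if $\mathbb P(X_{\mathrm S}>\mathbb EX)>0$. In that case $Y=X_{\mathrm P}\mathbf 1\{X_{\mathrm S}>\mathbb EX\}$ does so.*

If $\mathbb EX^2$ or $\mathbb EY$ is infinite, then $\mathbb ET=\infty$ by (6) and (8). In the model of [1], the batch queue is therefore worst for packet system times and best for mean latency.

### 3.3. Limits on the Gain

**Theorem 3.**

1. *For finite $n$, we have $\tau_n-\mathbb EX\ge(\mathbb ET_{\mathrm U}-\mathbb EX)/n$. No larger constant than $1/n$ works for all arrival rates and size distributions.*
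2. *If the law of $X$ is fixed with $\mathbb EX^2<\infty$, then $\tau_\infty/\mathbb ET_{\mathrm U}\to1$ as $\rho\uparrow1$.*

*Proof.* See Appendix A. ∎

## 4. Bounds on the Optimal Latency

We now determine the size of the gain in general. We identify a threshold separating short from long messages, construct a rule that paces the long ones, and prove a matching lower bound for all rules.

### 4.1. The Pacing Threshold

Define
$$L(x)=\log\Big(1+\frac{\varepsilon}{\bar\rho(x)}\Big),\qquad \Lambda=\frac1\varepsilon\int_0^\infty\frac{\bar\rho(x)}{1+\lambda xL(x)}\,\mathrm dx ,$$
with $L(x)=\infty$ when $\bar\rho(x)=0$. The function $L$ is nondecreasing and right-continuous, with $L(0)=\log(1/\rho)$. It satisfies
$$\bar\rho(x)/\varepsilon\ \le\ 1/L(x)\ \le\ 1+\bar\rho(x)/\varepsilon . \tag{9}$$
For a threshold $\kappa>0$, put
$$\Theta(\kappa)=\frac1\varepsilon\int_0^\kappa\bar\rho(x)\,\mathrm dx=\frac{\lambda\mathbb E[X\min(X,\kappa)]}{\varepsilon},\qquad
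\Gamma(\kappa)=\frac1{\lambda\varepsilon}\int_\kappa^\infty\frac{\bar\rho(x)}{xL(x)}\,\mathrm dx .$$
The first quantity will measure queueing and the second will measure triggering delay.

Let $K=\inf\{x>0:\lambda xL(x)\ge1\}\in(0,\infty)$. Splitting the integral for $\Lambda$ at $K$ gives
$$\Lambda\le\Theta(K)+\Gamma(K)\le2\Lambda . \tag{10}$$
We also have
$$\lambda K\ge\bar\rho(K)/\varepsilon,\qquad \Theta(K)\ge K(\lambda K-1). \tag{11}$$
The first inequality follows from $\lambda KL(K)\ge1$ and (9). For the second, (9) gives $\bar\rho(x)/\varepsilon>\lambda x-1$ for $x<K$, so $\bar\rho(K-)/\varepsilon\ge\lambda K-1$.

Finally, if $x\le\mathbb EX/2$, then $\bar\rho(x)\ge\rho/2$ and $\lambda xL(x)\le1$. Hence $\Lambda\ge\rho\,\mathbb EX/(8\varepsilon)$, which means that
$$\mathbb EX/\varepsilon\le\mathbb EX+8\Lambda . \tag{12}$$

### 4.2. A Pacing Rule

Given $n$ and $\kappa$, split each message into $N=\min(n,\lceil X/\kappa\rceil)$ equal packets. Set all its triggering delays equal to
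$$\delta(X)=\frac{X}{N}\,\sigma(X),\qquad\text{where}\quad \sigma(x)=\frac{512}{\varepsilon}\int_\kappa^{\max(x,\kappa)}\frac{\mathrm du}{uL(u)} . \tag{13}$$
Thus messages of size at most $\kappa$ are sent at once. A longer message is released at rate $1/\sigma(X)$, which is nonincreasing in its size.

**Lemma 4.** *Under rule (13), $\mathbb ED\le512\,\Gamma(\kappa)$ and*
$$\mathbb EV\lesssim\kappa+\Theta(\kappa)+\frac{\lambda\mathbb EX^2}{n\varepsilon}.$$

*Proof.* See Appendix B. ∎

We choose the threshold
$$\kappa=K\ \text{ if }\lambda K\ge2,\qquad \kappa=\min(K,2\mathbb EX)\ \text{ otherwise}. \tag{14}$$
In the first case $\kappa\le\Theta(K)$ by (11). In the second, $\kappa\le2\mathbb EX$ and $K/\kappa\le1/\rho$. Since $L\ge\log(1/\rho)$, this gives $\Gamma(\kappa)\le\Gamma(K)+\mathbb EX/\varepsilon$. In both cases $\Theta(\kappa)\le\Theta(K)$. Lemma 4 together with (6), (10) and (12) therefore yields
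$$\mathbb ET\lesssim\mathbb EX+\Lambda+\frac{\lambda\mathbb EX^2}{n\varepsilon}. \tag{15}$$

### 4.3. A Lower Bound for All Rules

If long messages are released quickly, then occasionally enough of them overlap to exhaust the spare capacity. The next lemma quantifies this, whatever the arrangement of packets within each message.

**Lemma 5.** *Consider any rule, and let $x>0$ and $k\ge1$ be real numbers. Let $\mathcal E$ be a set of marks on which $X\ge x$ and $D\le kX/(2\varepsilon)$. If $q=\lambda\mathbb E[X;\mathcal E]/\varepsilon$ is positive, then*
$$\mathbb EV\ge\frac{kx}{8}\Big(1+\frac1q\Big)^{-18k}.$$

*Proof.* See Appendix C. ∎

Each class of long messages must therefore contribute either to $\mathbb ED$ or to $\mathbb EV$. Summing over suitable classes bounds $\Gamma(K)$, and a variance argument bounds $\Theta(K)$.

**Lemma 6.** *Every rule satisfies $\Gamma(K)+\Theta(K)\lesssim\mathbb ET$.*

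*Proof.* See Appendix D. ∎

Combining Lemma 6 with (6), (8), (10) and (15) proves our main result.

**Theorem 7.** *There are absolute constants $0<c_1<c_2<\infty$ such that, for every size distribution, every arrival rate with $\rho<1$, and every $n\in\{1,2,\dots,\infty\}$,*
$$c_1R_n\le\tau_n\le c_2R_n,\qquad\text{where}\quad R_n=\mathbb EX+\Lambda+\frac{\lambda\mathbb EX^2}{n(1-\rho)} .$$
*Rule (13) with threshold (14) has mean latency at most $c_2R_n$.*

### 4.4. When Is a Finite Mean Latency Achievable?

**Corollary 8.** *Let $\rho<1$.*

1. *For finite $n$, we have $\tau_n<\infty$ if and only if $\mathbb EX^2<\infty$.*
2. *We have $\tau_\infty<\infty$ if and only if*
$$\mathbb E\Big[\frac{X\log X}{\log\log X};\ X>e^e\Big]<\infty . \tag{16}$$
3. *If a rule with bounded $D/X$ has $\mathbb ET<\infty$, then $\mathbb EX^{1+\eta}<\infty$ for some $\eta>0$.*

*Proof.* Part 1 follows from (6), (8) and $\tau_n\le\mathbb ET_{\mathrm U}$.

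For part 2 we may assume that $X$ is unbounded. Put $r(u)=\bar\rho(e^u)$. Since $L(x)\sim\log(1/\bar\rho(x))$ as $x\to\infty$, Theorem 7 shows that $\tau_\infty<\infty$ is equivalent to
$$\int^\infty\frac{r(u)}{\log(1/r(u))}\,\mathrm du<\infty . \tag{17}$$
By Fubini's theorem and $(u/\log u)'\sim1/\log u$, condition (16) is equivalent to
$$\int^\infty\frac{r(u)}{\log u}\,\mathrm du<\infty . \tag{18}$$

Assume (17). The set where $r(u)\le u^{-2}$ contributes a finite amount to (18). Elsewhere $\log(1/r(u))\le2\log u$, so (18) follows.

Conversely, assume (18). Its integrand is nonincreasing, so $r(u)=O(u^{-1}\log u)$. Hence $\log(1/r(u))\ge\frac12\log u$ for large $u$, and (17) follows.

For part 3, choose $k\ge1$ with $D\le kX/(2\varepsilon)$ almost surely. Lemma 5 with $\mathcal E=\{X>x\}$ gives $\bar\rho(x)=O(x^{-1/(18k)})$, so any $\eta<1/(18k)$ works. ∎

By part 3, no fixed pacing rate, however low, reaches the threshold (16).

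## 5. Examples

Fix a size distribution with $\mathbb E[X\log^+X]<\infty$ and let $\varepsilon\downarrow0$. In this section only, implied constants may depend on the distribution. The integral $\int_0^\infty\bar\rho(x)\min(1,1/x)\,\mathrm dx$ stays bounded, so (9) and Theorem 7 give
$$\tau_\infty\asymp\frac1\varepsilon\int_0^\infty\min\Big\{\bar\rho(x),\frac{\bar\rho(x)^2}{\varepsilon x}\Big\}\,\mathrm dx .$$

If $\mathbb P(X>x)\asymp x^{-\alpha}$, then $\bar\rho(x)\asymp x^{1-\alpha}$, and the two expressions in the minimum cross at $x\asymp\varepsilon^{-1/\alpha}$. If $\mathbb P(X>x)\asymp x^{-1}(\log x)^{-1-\beta}$, then $\bar\rho(x)\asymp(\log x)^{-\beta}$, and they cross at $x\asymp\varepsilon^{-1}(\log(1/\varepsilon))^{-\beta}$. Integrating on each side of the crossing gives the middle three rows of Table 2. The first row comes from Theorem 3 and the last from Corollary 8.

**Table 2.** Optimal mean latency with unlimited stages as $\varepsilon=1-\rho\downarrow0$.

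| Size distribution | Order of $\tau_\infty$ |
|---|---|
| $\mathbb EX^2<\infty$ | $\varepsilon^{-1}$ |
| $\mathbb P(X>x)\asymp x^{-2}$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| $\mathbb P(X>x)\asymp x^{-\alpha}$, $1<\alpha<2$ | $\varepsilon^{-2/\alpha}$ |
| $\mathbb P(X>x)\asymp x^{-1}(\log x)^{-1-\beta}$, $\beta>1$ | $\varepsilon^{-2}(\log(1/\varepsilon))^{1-2\beta}$ |
| $\mathbb P(X>x)\asymp x^{-1}(\log x)^{-1-\beta}$, $0<\beta\le1$ | Infinite at every load |

In every row but the first, any bounded number of stages gives infinite mean latency. Processor sharing has mean latency $\mathbb EX/\varepsilon$ in all five rows.

The iterated logarithm in (16) cannot be dropped. If $\mathbb P(X>x)\asymp1/(x\log^2x\,\log\log x)$, then $\mathbb E[X\log^+X]=\infty$ while $\tau_\infty<\infty$.

## 6. Conclusion

In the $\mathrm{M^T/G/1}$ queue, a triggering delay can pay for itself in mean latency only if it depends on the service times. With enough stages, size-dependent delays weaken the requirement for finite mean latency from a second moment to condition (16). Formula (1) gives the order of the optimum for every distribution, stable load and number of stages.

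The constants in our proof of Theorem 7 are large and have not been optimized, so (1) should not be used as a numerical approximation. The order-optimal rule also needs the arrival rate and the size distribution, and the model charges nothing for splitting a message. Sharp constants for the heavy-tailed rows of Table 2 remain open.

## Appendix A. Proof of Theorem 3

**Part 1.** The inequality follows from (6) and (8). For sharpness, superpose two streams and let $h\to\infty$.

- Long messages have size $n$ and rate $1/(4n)$. Each is sent as $n$ unit packets with delays $y=\sqrt h$.
- Short messages have size $1/(4h)$ and rate $h$. They are not split.

Then $\rho=1/2$, $\mathbb ED\to0$, and $\mathbb ET_{\mathrm U}-\mathbb EX=\lambda\mathbb EX^2\to n/4$.

We have $I(0,y)\ge y-V(0)-A(0,y]$. Here $\mathbb EV(0)$ is bounded by Lemma 1, while $A(0,y]$ has mean $y/2$ and variance $O(y)$ by (3). Hence $\mathbb P(I(0,y)<n)\to0$. For a long message, (4) and (5) give $\mathbb E\Delta_i\le n\,\mathbb P(I(0,y)<n)\to0$. Now (7) yields $\mathbb EV\to1/4$, and (6) yields $\mathbb ET-\mathbb EX\to1/4$.

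**Part 2.** Let $\varepsilon\downarrow0$ along a sequence, and take any rules with $\mathbb ET\le\mathbb ET_{\mathrm U}$. By (6), $\varepsilon^2\mathbb ED\to0$.

Let $S_{\mathrm U}$ and $w_{\mathrm U}$ be the versions of $S$ and $w$ obtained by sending the same messages at once. Then $|w-w_{\mathrm U}|\le X$ and $\int|w-w_{\mathrm U}|\,\mathrm ds\le2X\min(D,t)$. For $t=u/\varepsilon^2$ with $u$ fixed, it follows that
$$\varepsilon^2\operatorname{Var}\big(S(t)-S_{\mathrm U}(t)\big)\le2\lambda\,\mathbb E\big[X^2\min(\varepsilon^2D,u)\big]\to0,$$
because $X^2$ has a fixed integrable law and $\varepsilon^2D\to0$ in probability.

By the central limit theorem for the compound Poisson process, the finite-dimensional laws of $\varepsilon S(u/\varepsilon^2)$ converge to those of a driftless Brownian motion $B$ with variance parameter $\mathbb EX^2/\mathbb EX$. Restrict (2) to finitely many such times, apply Fatou's lemma, and then let the times fill $[0,\infty)$. This gives
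$$\liminf\varepsilon\,\mathbb EV\ge\mathbb E\sup_{u\ge0}\big(B(u)-u\big)=\frac{\mathbb EX^2}{2\mathbb EX}=\lim\varepsilon\,\mathbb ET_{\mathrm U}.$$
Since $\mathbb ET\ge\mathbb EV$, the claim follows. ∎

## Appendix B. Proof of Lemma 4

Fubini's theorem gives $\mathbb ED\le\mathbb E[X\sigma(X)]=512\,\Gamma(\kappa)$. We bound $\mathbb EV$ in four steps.

**A maximal inequality.** Fix $t$, and let $S'$ be the centred input of a class of messages on which $w$ is bounded. We claim that, for $\theta,a>0$,
$$\mathbb P\Big(\sup_{s\le t}S'(s)>a\Big)\le e^{-\theta a}\,\mathbb Ee^{\theta S'(t)}. \tag{19}$$
The argument is that of Newman and Wright [10] for associated variables. On a grid $0=s_0<\dots<s_m=t$, put $Z_i=e^{\theta S'(s_i)}$ and $J_i=\mathbf 1\{\max_{l\le i}S'(s_l)>a\}$. Telescoping from the first exceedance gives
$$e^{\theta a}J_m\le Z_m-\sum_{i<m}J_i(Z_{i+1}-Z_i).$$
By convexity,
$$J_i(Z_{i+1}-Z_i)\ge\theta J_iZ_i\big(S'(s_{i+1})-S'(s_i)\big).$$
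Both $J_iZ_i$ and the increment of $S'$ are square-integrable increasing functions of the marked Poisson process, and the increment has mean zero. By the Harris–FKG inequality [9], their product has nonnegative mean. Taking expectations and refining the grid proves (19), since $S'$ is left-continuous.

**Decomposition by level.** Put
$$v=\max(\kappa,\Theta(\kappa)),\qquad z_j=2^{22+j}v,\qquad t_j=2z_j/\varepsilon\qquad(j\ge0).$$
If $S(s)-\varepsilon s>z_0$, choose $j$ with $z_j<S(s)\le2z_j$. Then $s\le t_j$. Hence (2) gives
$$\mathbb EV\le z_0+\sum_{j\ge0}2z_j\,\mathbb P\Big(\sup_{s\le t_j}S(s)>z_j\Big). \tag{20}$$

Fix $j$ and write $z=z_j$, $t=t_j$. Call a message *sparse* if $\delta(X)\ge t$ and *dense* otherwise. Write $S=S_{\mathrm{sp}}+S_{\mathrm{de}}$ accordingly. The event in (20) forces one of these two processes to exceed $z/2$ on $[0,t]$.

**Sparse messages.** Each sparse message has at most one packet in $(-t,0]$. By the Poisson mapping theorem, $S_{\mathrm{sp}}$ on $[0,t]$ is a centred compound Poisson process. Its Lévy measure is dominated by $\Pi(\cdot)=\lambda\mathbb E[N;X/N\in\cdot]$. This measure describes the input in which all packets arrive independently, as in the lower-bound queue of [1].

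For $\Pi'\le\Pi$, take the centred compound Poisson process with Lévy measure $\Pi'$, add drift $-\varepsilon/8$, and let $M(\Pi')$ be the all-time supremum. The Pollaczek–Khinchine formula [11] reads
$$\mathbb Ee^{-aM(\Pi')}=\frac{\varepsilon/8}{\varepsilon/8+\int_0^\infty(1-e^{-ax})\,\Pi'(x,\infty)\,\mathrm dx}.$$
This is the transform of a subordinator with Lévy density $\Pi'(x,\infty)$, evaluated at an independent exponential time of rate $\varepsilon/8$. Hence $M(\Pi')\le_{\mathrm{st}}M:=M(\Pi)$. Since $X/N\le\min(X,\kappa)+X/n$, we also have
$$\mathbb EM=\frac{4\lambda\mathbb E[X^2/N]}{\varepsilon}\le4\Theta(\kappa)+\frac{4\lambda\mathbb EX^2}{n\varepsilon}. \tag{21}$$
Because $\varepsilon t/8=z/4$, we conclude that
$$\mathbb P\Big(\sup_{s\le t}S_{\mathrm{sp}}(s)>z/2\Big)\le\mathbb P(M>z/4). \tag{22}$$

**Dense messages.** Put
$$u=z/v\ge2^{22},\qquad \theta=\frac{8\log u}{z},\qquad y=\kappa\sqrt u .$$
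Then $\theta v\sqrt u=8(\log u)/\sqrt u\le1/16$. Let $w^*=\sup_sw(s)$.

If $X\le y$, then $\theta w^*\le\theta X\le1/16$ and $X\le\sqrt u\min(X,\kappa)$. Therefore
$$\lambda\mathbb E\big[X(e^{\theta w^*}-1);X\le y\big]\le2\theta\sqrt u\,\varepsilon\,\Theta(\kappa)\le\varepsilon/8 .$$

For dense messages with $X>y$, we may assume $\bar\rho(y)>0$, since otherwise there are none. Monotonicity of $L$ gives
$$\sigma(X)\ge\frac{256\log u}{\varepsilon L(y)}.$$
Such a message has at most $\lceil t/\delta(X)\rceil\le2t/\delta(X)$ packets in the window. Thus $w^*\le2t/\sigma(X)$, and so $\theta w^*\le L(y)/8$. By convexity,
$$\lambda\mathbb E\big[X(e^{\theta w^*}-1);X>y,\text{ dense}\big]\le\bar\rho(y)\,\frac{e^{L(y)}-1}{8}=\frac\varepsilon8 .$$

In particular, $w$ is bounded on the dense class. Use (3), the identity $\int w\,\mathrm ds=Xt$, and the inequality $e^a-1-a\le a(e^a-1)/2$ for $a\ge0$. They give
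$$\log\mathbb Ee^{\theta S_{\mathrm{de}}(t)}\le\frac{\theta t}{2}\cdot\frac\varepsilon4=\frac{\theta z}{4}.$$
By (19),
$$\mathbb P\Big(\sup_{s\le t}S_{\mathrm{de}}(s)>z/2\Big)\le e^{-\theta z/4}=(v/z)^2 . \tag{23}$$

Finally, insert (22) and (23) into (20). We have $\sum_j2z_j\mathbf 1\{z_j<4M\}\le16M$ and $\sum_j2v^2/z_j\le v$. Hence
$$\mathbb EV\le(2^{22}+1)v+16\,\mathbb EM,$$
and (21) completes the proof. ∎

## Appendix C. Proof of Lemma 5

Put $t=kx/(2\varepsilon)$. On $\mathcal E$ we have $t+D\le kX/\varepsilon$. A message with mark in $\mathcal E$ can therefore contribute to $A(-t,0]$ only if it was created in $(-kX/\varepsilon,0]$.

Let $Q$ count the messages with mark in $\mathcal E$ whose creation epoch lies in this size-dependent interval. Then $Q$ is Poisson with mean $\mu=kq$. The expected total contribution of these messages is $t\varepsilon q=\mu x/2$. Given $Q$ they are i.i.d., so each contributes $x/2$ on average. All other messages are independent of $Q$, and hence
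$$\mathbb E[S(t)\mid Q]=\tfrac x2(Q-\mu).$$
By (2) and Jensen's inequality,
$$\mathbb EV\ge\mathbb E\big(S(t)-\varepsilon t\big)^+\ge\tfrac x2\,\mathbb E(Q-\mu-k)^+\ge\tfrac{kx}2\,p,\qquad p=\mathbb P(Q\ge\mu+2k).$$

Let $\nu=\lceil\mu+2k\rceil\le\mu+3k$. A Poisson law with integer mean $\nu$ has median $\nu$ [12], so it gives $[\nu,\infty)$ probability at least $1/2$. Its relative entropy with respect to the law of $Q$ is
$$H=\nu\log\frac\nu\mu-\nu+\mu\le(\nu-\mu)\log\frac\nu\mu\le3k\log\Big(1+\frac3q\Big)\le9k\log\Big(1+\frac1q\Big).$$
The data-processing inequality for the event $[\nu,\infty)$ gives $H\ge\frac12\log(1/p)-\log2$. Thus $p\ge e^{-2H}/4$, which proves the lemma. ∎

## Appendix D. Proof of Lemma 6

Assume $\mathbb ET<\infty$. By (6) and (8), each of $\mathbb EV$, $\mathbb ED$ and $\mathbb EX/\varepsilon$ is at most $8\,\mathbb ET$.

**Classes of long messages.** For $j\ge0$, let $x_j=K\exp(2^j-1)$. Class $j$ consists of the messages with $x_j<X\le x_{j+1}$. Put
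$$q_j=\frac{\lambda\mathbb E[X;\text{class }j]}{\varepsilon},\qquad \bar q_j=\sum_{i\ge j}q_i=\frac{\bar\rho(x_j)}{\varepsilon}.$$
Define $g(q)=q/\log(1+1/q)$ with $g(0)=0$, and set
$$a_j=2^jg(q_j),\qquad G=\sum_{j\ge0}2^jg(\bar q_j).$$
The function $g$ is increasing with $g(q)\ge q^2$, and $\log(x_{j+1}/x_j)=2^j$. Therefore
$$\lambda\Gamma(K)=\int_K^\infty g\big(\bar\rho(x)/\varepsilon\big)\frac{\mathrm dx}x\le G,\qquad \bar q_0^{\,2}\le G . \tag{24}$$

Since $\sqrt{g(q)}/q$ is decreasing, $\sqrt g$ is countably subadditive. Thus
$$\sqrt{2^jg(\bar q_j)}\le\sum_{i\ge j}2^{-(i-j)/2}\sqrt{a_i}.$$
Young's convolution inequality now gives
$$G\le(1-2^{-1/2})^{-2}\sum_ja_j\le12\sum_ja_j .$$

**Bound on $\Gamma(K)$.** For $q_j>0$, let
$$k_j=\frac{2^j}{72\log(1+1/q_j)},\qquad\text{so that}\quad a_j=72k_jq_j .$$
Call a class-$j$ message *slow* if $D>k_jX/(2\varepsilon)$. Each such $j$ falls under at least one of three cases.

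1. *$k_j<1$.* Then $a_j\le72q_j$. These terms sum to at most $72\lambda\mathbb EX/\varepsilon$.

2. *Slow messages carry at least half the load of class $j$.* Then $\lambda\mathbb E[D;\text{class }j]\ge k_jq_j/4=a_j/288$. These terms sum to at most $288\lambda\mathbb ED$.

3. *Neither of the above holds.* Apply Lemma 5 to the class-$j$ messages that are not slow. Their parameter $q$ is at least $q_j/2$, so $1+1/q\le(1+1/q_j)^2$. By (11), $\lambda K\ge q_j$. Hence
$$\lambda\mathbb EV\ge\frac{\lambda k_jx_j}{8}\exp(-2^{j-1})\ge\frac{a_j}{576}\exp(2^{j-1}-1).$$
Since $\sum_{j\ge0}\exp(1-2^{j-1})<4$, these terms sum to at most $2304\lambda\mathbb EV$.

We conclude that $G\lesssim\lambda\mathbb ET$. By (24), $\Gamma(K)\lesssim\mathbb ET$.

**Bound on $\Theta(K)$.** Write
$$\Theta=\Theta(K)=\Theta_0+K\bar q_0,\qquad \Theta_0=\frac{\lambda\mathbb E[X^2;X\le K]}{\varepsilon}.$$
If $\lambda K\le128$, then $\Theta\le K\rho/\varepsilon\le128\,\mathbb EX/\varepsilon$, and we are done. Assume therefore that $\lambda K>128$. By (11), $\Theta\ge\lambda K^2/2$.

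If $K\bar q_0\ge\Theta/2$, then (24) gives $\Theta^2\le4K^2\bar q_0^{\,2}\le8\Theta G/\lambda$. Thus $\Theta\le8G/\lambda\lesssim\mathbb ET$.

In the remaining case,
$$\Theta_0\ge\Theta/2\ge\lambda K^2/4\ge32K .$$
We may assume $\mathbb ED\le\Theta_0/4096$, since otherwise $\Theta\lesssim\mathbb ED$. Put $t=\Theta_0/(512\varepsilon)$. Markov's inequality gives
$$\lambda\mathbb E[X^2;X\le K,\,D>t]\le\frac{\lambda K^2\,\mathbb ED}{t}\le\frac{\varepsilon\Theta_0}{2}.$$

Let $Z$ be the centred total size of the messages created in $(-2t,-t]$ that have $X\le K$ and $D\le t$. Its variance $b^2$ satisfies
$$b^2=t\lambda\,\mathbb E[X^2;X\le K,\,D\le t]\ge\Theta_0^2/1024\ge K^2 .$$
Its fourth cumulant is at most $K^2b^2$, so $\mathbb EZ^4\le4b^4$. By Hölder's inequality,
$$\mathbb EZ^+=\tfrac12\mathbb E|Z|\ge\frac{b^3}{2\sqrt{\mathbb EZ^4}}\ge\frac b4\ge\frac{\Theta_0}{128}.$$

These messages are released entirely within $(-2t,0]$. Hence $S(2t)$ equals $Z$ plus an independent centred variable. By (2) and Jensen's inequality,
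$$\mathbb EV\ge\mathbb E(Z-2\varepsilon t)^+\ge\frac{\Theta_0}{128}-\frac{\Theta_0}{256}\ge\frac{\Theta}{512}.$$
Thus $\Theta(K)\lesssim\mathbb ET$ in every case. ∎
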